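# A Duality-Free Proof of System Level Regret Optimal Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Didier, Sieber and Zeilinger showed that a semi-definite program solves the dynamic regret problem for a linear time-varying system with a known initial state and a given disturbance energy. Their proof rests on the S-lemma, and the restriction to linear controllers is motivated by an earlier reduction to $\mathcal H_\infty$-control. We give an elementary proof that needs neither. The setting is theirs: a finite horizon, positive definite quadratic costs, disturbance matrices of full column rank, and no state or input constraints. We exhibit a feasible point of the program and show, by choosing the sign of one disturbance, that no deterministic causal policy, linear or not, does better. The proof also gives a formula for the optimal regret that does not involve the initial state. Separately, we prove their $2/\pi$ bound for pointwise ellipsoidal disturbances against all deterministic causal policies.

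**Index Terms:** Optimal control, robust control, dynamic regret, linear matrix inequalities.

## I. INTRODUCTION

The $\mathcal H_2$ and $\mathcal H_\infty$ criteria judge a controller by its average and its worst-case cost. Dynamic regret instead charges the controller only for the part of the cost that advance knowledge of the disturbance would have saved. For linear systems with quadratic costs, controllers with minimal worst-case regret were found in [2] for a finite horizon and zero initial state, and in [3] for an infinite horizon.

The main result of Didier, Sieber and Zeilinger [1, Theorem 1] allows any known initial state. It states that a semi-definite program (SDP) over the system level parametrisation (SLP) returns the optimal regret and an optimal controller. A nonzero initial state makes the worst-case regret of a fixed controller an inhomogeneous, non-convex quadratic program. The proof in [1] evaluates this program for every linear controller by strong duality, that is, by the S-lemma [4]. For the sufficiency of linear controllers, [1] points to the $\mathcal H_\infty$-based solution in [2].

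The theorem does not require an exact evaluation of every controller. One feasible point and a matching lower bound suffice. Both are easy to obtain because the initial state is known before the first input is chosen, so a causal controller can respond to it exactly as the non-causal controller does.

*Contributions.* Section III proves [1, Theorem 1] from elementary linear algebra. For linear controllers, the case covered by the proof in [1], the S-lemma is replaced by the choice of a sign. The same choice handles nonlinear policies, after a short induction based on the Cauchy–Schwarz inequality. That section uses no duality or separation theorem, no Riccati equation, and no result from $\mathcal H_\infty$ or Nehari theory. Section IV, which is not needed for the main result, proves [1, Theorem 2] with its lower bound valid for nonlinear policies as well. Section V works out a small example.

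*Related Work.* The extension of [1] to weighted regret in [5] also uses strong duality, and the open-loop regret problem in [6] is treated with a simplified S-lemma. In [7], controllers are linear and the initial state is part of the adversarial signal, which leads to an eigenvalue problem.

The ingredients of our proof have precedents. The closest is Lemma 1 of Al Taha and Bitar [8], used there for affine policies under moment uncertainty. It minimises the maximum of a convex quadratic over a ball with respect to a free offset, and finds the worst cases at plus and minus a leading eigenvector. This is the mechanism of our argument for linear controllers. Sabag, Goel, Lale and Hassibi [3] use a causal factorisation of the regret and test nonlinear policies on disturbances that vanish in the past. They then invoke Nehari's theorem on an infinite horizon. Lemma 1 below is the matrix case of Arveson's distance formula [9], and its proof is the completion method of Parrott [10] and Power [11], carried out one scalar row at a time. Our contribution is to combine these ideas into an explicit optimal point of the SDP in [1], with every step proved directly.

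*Notation.* We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\mathbb I$ for the identity. Blocks are indexed from $0$. A block matrix is *causal* if its block $(k,j)$ vanishes for $j>k$, and *strictly causal* if it vanishes for $j\ge k$.

## II. PROBLEM FORMULATION

Fix a horizon $T\ge1$ and a known initial state $x_0$. The dynamics are

$$x_{k+1}=A_kx_k+B_ku_k+E_kw_k,\qquad k=0,\dots,T-1, \tag{1}$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $w_k\in\mathbb R^r$. As in [1], each $E_k$ has full column rank. Stack the signals into the column vectors $\mathbf x=(x_0,\dots,x_T)$, $\mathbf u=(u_0,\dots,u_T)$, $\mathbf w=(w_0,\dots,w_{T-1})$ and $\boldsymbol\delta=(x_0,\mathbf w)$. Given block diagonal weights $\mathcal Q\succ0$ and $\mathcal R\succ0$, set

$$J(\boldsymbol\delta,\mathbf u)=\mathbf x^\top\mathcal Q\mathbf x+\mathbf u^\top\mathcal R\mathbf u,\qquad J^*(\boldsymbol\delta)=\min_{\tilde{\mathbf u}}J(\boldsymbol\delta,\tilde{\mathbf u}),$$

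and $\mathrm{Regret}=J(\boldsymbol\delta,\mathbf u)-J^*(\boldsymbol\delta)$.

A *causal policy* is any map $\mathbf w\mapsto\mathbf u$ in which $u_k$ depends only on $w_0,\dots,w_{k-1}$. It may depend on $x_0$ in any way, and no regularity is assumed. Every deterministic feedback from past and present states defines such a policy. A *linear controller* is a feedback $\mathbf u=\mathcal K\mathbf x$ with a causal matrix $\mathcal K$. For an energy $\omega\ge0$, the dynamic regret problem is

$$\mathrm{Regret}^*=\inf_{\text{causal policies}}\ \sup_{\|\mathbf w\|^2=\omega}\mathrm{Regret}. \tag{2}$$

## III. REGRET OPTIMAL CONTROL WITHOUT DUALITY

Sections III-A and III-B derive the standard identities needed to state the SDP. Section III-C contains the proof.

### A. Optimal non-causal controller

Let $\mathcal Z$ be the block downshift matrix, and let

$$\mathcal A=\operatorname{blkdiag}(A_0,\dots,A_{T-1},0),\qquad \mathcal B=\operatorname{blkdiag}(B_0,\dots,B_{T-1},0),$$

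$$\mathcal E=\operatorname{blkdiag}(\mathbb I,E_0,\dots,E_{T-1}).$$

Then (1) reads $\mathbf x=F\mathbf u+G\boldsymbol\delta$, where $F=(\mathbb I-\mathcal Z\mathcal A)^{-1}\mathcal Z\mathcal B$ is strictly causal and $G=(\mathbb I-\mathcal Z\mathcal A)^{-1}\mathcal E$ is causal.

A Cholesky factorisation in reversed coordinate order gives $\mathcal R+F^\top\mathcal QF=\Delta^\top\Delta$ with $\Delta$ lower triangular and invertible. Put

$$L=[L^0\ \ L^w]=-(\Delta^\top\Delta)^{-1}F^\top\mathcal QG,\qquad O=\begin{bmatrix}O_1&O_2^\top\\O_2&O_3\end{bmatrix}=G^\top\mathcal QG-L^\top\Delta^\top\Delta L,$$

both partitioned according to $(x_0,\mathbf w)$. Completing the square gives $J=\|\Delta(L\boldsymbol\delta-\mathbf u)\|^2+\boldsymbol\delta^\top O\boldsymbol\delta$. Hence, for all $\boldsymbol\delta$ and $\mathbf u$,

$$J^*(\boldsymbol\delta)=\boldsymbol\delta^\top O\boldsymbol\delta,\qquad \mathrm{Regret}=\|\Delta(L\boldsymbol\delta-\mathbf u)\|^2. \tag{3}$$

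In particular, $O$ is the matrix of the same name in [1].

### B. System level parametrisation

Following [12], a *system response* is a pair of causal matrices $\Phi_x,\Phi_u$ such that

$$\begin{bmatrix}\mathbb I-\mathcal Z\mathcal A&-\mathcal Z\mathcal B\end{bmatrix}\Phi=\mathcal E,\qquad \Phi=\begin{bmatrix}\Phi_x\\\Phi_u\end{bmatrix}=[\Phi^0\ \ \Phi^w]. \tag{4}$$

Equivalently, $\Phi_x=F\Phi_u+G$.

A linear controller $\mathcal K$ produces $(\mathbf x,\mathbf u)=\Phi\boldsymbol\delta$ for the system response $\Phi_x=(\mathbb I-F\mathcal K)^{-1}G$, $\Phi_u=\mathcal K\Phi_x$. Conversely, let $\Phi$ be a system response and $\mathcal E^\dagger$ a block diagonal left inverse of $\mathcal E$. The causal matrix $\mathcal E^\dagger\Phi_x$ has identity diagonal blocks. Thus $\Phi_x^{-1}:=(\mathcal E^\dagger\Phi_x)^{-1}\mathcal E^\dagger$ is a causal left inverse of $\Phi_x$, equal to the ordinary inverse when $r=n$. The controller $\mathcal K=\Phi_u\Phi_x^{-1}$ satisfies $\mathcal K\Phi_x=\Phi_u$ and $\Phi_x=F\mathcal K\Phi_x+G$, so it produces $\Phi$.

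System responses are therefore parametrised by $\Phi_u=[\Phi_u^0\ \ U]$. Here $U$ ranges over the space $\mathcal S$ of strictly causal matrices from $\mathbf w$ to $\mathbf u$, while *causality places no restriction on $\Phi_u^0$*. Define

$$C=\operatorname{blkdiag}(\mathcal Q,\mathcal R),\qquad a=\Delta(L^0-\Phi_u^0)x_0,\qquad M_U=\Delta(L^w-U).$$

For $\alpha\in\mathbb R$, applying (3) to $\boldsymbol\delta_\alpha=(\alpha x_0,\mathbf w)$ and $\mathbf u=\Phi_u\boldsymbol\delta_\alpha$ gives

$$\boldsymbol\delta_\alpha^\top(\Phi^\top C\Phi-O)\boldsymbol\delta_\alpha=\|\alpha a+M_U\mathbf w\|^2. \tag{5}$$

At $\alpha=1$, this is the regret of $\mathcal K$.

### C. Regret optimal control

Let $N=\Delta L^w$. Since $\Delta$ and $\Delta^{-1}$ are lower triangular, the matrices $M_U$ form the affine space $N+\mathcal S$. The minimum

$$\mu=\min_{U\in\mathcal S}\|M_U\|^2$$

is therefore attained. For $0\le k<T$, let $N_k$ be the submatrix of $N$ with block rows $0,\dots,k$ and block columns $k,\dots,T-1$. The following formula for $\mu$ enters the proof of Theorem 1 only in the comparison with nonlinear policies.

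**Lemma 1** (Arveson's formula). *We have $\mu=\max_{0\le k<T}\|N_k\|^2$.*

*Proof.* Call the maximum $\nu$. Every matrix in $N+\mathcal S$ contains each $N_k$ as a submatrix, so $\mu\ge\nu$.

For the converse, let $b_1,b_2,\dots$ be the scalar rows of $N$. If $b_i$ lies in block row $k$, let $V_i=\{\mathbf w: w_0=\dots=w_{k-1}=0\}$. These subspaces are nested, $V_1\supseteq V_2\supseteq\cdots$, and the definition of $\nu$ gives

$$\sum_{j\le i}(b_j\mathbf w)^2\le\nu\|\mathbf w\|^2\qquad\text{for }\mathbf w\in V_i. \tag{6}$$

We choose rows $d_1,d_2,\dots$ in turn, such that $d_i=b_i$ on $V_i$ and $\sum_{j\le i}(d_j\mathbf w)^2\le\nu\|\mathbf w\|^2$ for *all* $\mathbf w$.

Given $d_1,\dots,d_{i-1}$, write the nonnegative quadratic form $\nu\|\mathbf w\|^2-\sum_{j<i}(d_j\mathbf w)^2$ as $\|H\mathbf w\|^2$. On $V_i$ we have $d_j=b_j$ for $j<i$, so (6) says that $|b_i\mathbf w|\le\|H\mathbf w\|$ there. Thus $H\mathbf w\mapsto b_i\mathbf w$ is a well-defined linear functional of norm at most one on $HV_i$. It is the inner product with some vector $c$ with $\|c\|\le1$. The row $d_i=c^\top H$ agrees with $b_i$ on $V_i$, and Cauchy–Schwarz gives $|d_i\mathbf w|\le\|H\mathbf w\|$ for all $\mathbf w$, as required.

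The matrix with rows $d_i$ lies in $N+\mathcal S$ and has squared norm at most $\nu$. ∎

**Theorem 1** ([1, Theorem 1]). *In the setting of Section II, the SDP*

$$\begin{aligned}\gamma^*=\min_{\Phi,\gamma,\lambda}\ \ &\gamma\\ \text{s.t. }\ &\lambda\ge0,\qquad \Phi\text{ is a system response (4)},\\ &\begin{bmatrix}x_0^\top O_1x_0-\lambda\omega+\gamma&x_0^\top O_2^\top&x_0^\top\Phi^{0\top}\\ O_2x_0&O_3+\lambda\mathbb I&\Phi^{w\top}\\ \Phi^0x_0&\Phi^w&C^{-1}\end{bmatrix}\succeq0\end{aligned} \tag{7}$$

*attains its minimum, and*

$$\mathrm{Regret}^*=\gamma^*=\omega\mu.$$

*For every optimal $\Phi^*$, the controller $\mathcal K^*=\Phi_u^*(\Phi_x^*)^{-1}$ has $\mathrm{Regret}\le\gamma^*$ whenever $\|\mathbf w\|^2\le\omega$, with equality for some $\mathbf w$ of energy $\omega$. It is thus optimal among linear controllers and among all causal policies.*

*Proof.* Take the Schur complement of $C^{-1}$ and evaluate its quadratic form at $(\alpha,\mathbf w)$. By (5), the matrix inequality in (7) is equivalent to

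$$\|\alpha a+M_U\mathbf w\|^2\le(\gamma-\lambda\omega)\alpha^2+\lambda\|\mathbf w\|^2\qquad\text{for all }\alpha,\mathbf w. \tag{8}$$

*Step 1: every feasible point bounds the regret.* Setting $\alpha=1$ and using $\lambda\ge0$ gives $\mathrm{Regret}\le\gamma$ for its controller whenever $\|\mathbf w\|^2\le\omega$.

*Step 2: the value $\omega\mu$ is feasible.* Take $\Phi_u^0=L^0$, so that $a=0$, and take $U$ with $\|M_U\|^2=\mu$. Then (8) holds with $\lambda=\mu$ and $\gamma=\omega\mu$.

*Step 3: every causal policy has regret at least $\omega\mu$ at some disturbance of energy $\omega$.* For any vector $z$ and matrix $M$, there is a $v$ with

$$\|v\|^2=\omega,\qquad \|z+Mv\|^2\ge\|z\|^2+\omega\|M\|^2. \tag{9}$$

Indeed, let $v$ maximise $\|Mv\|$ on this sphere, and choose its sign so that $z^\top Mv\ge0$.

For a linear controller, apply (9) to $a$ and $M_U$. For an arbitrary causal policy, use Lemma 1 to pick $k$ with $\|N_k\|^2=\mu$, and let $\mathbf w=(0,\dots,0,v)$ with $v=(w_k,\dots,w_{T-1})$. The inputs $u_0,\dots,u_k$ do not depend on $v$, and $\Delta$ is lower triangular. Hence blocks $0,\dots,k$ of $\Delta(L\boldsymbol\delta-\mathbf u)$ equal $z+N_kv$ for a fixed vector $z$. Now apply (3) and (9).

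By Steps 1 and 3, every feasible point has $\gamma\ge\mathrm{Regret}^*\ge\omega\mu$, and Step 2 attains equality. The claims about $\mathcal K^*$ are Steps 1 and 3 applied to that controller. ∎

The same steps identify all optimal responses.

**Corollary 1.** *Let $\omega>0$. A system response belongs to an optimal solution of (7) if and only if $\Phi_u^0x_0=L^0x_0$ and $\|M_U\|^2=\mu$. Started from $x_0$, its controller then satisfies $\mathrm{Regret}\le\mu\|\mathbf w\|^2$ for every $\mathbf w$.*

*Proof.* For an optimal response, Step 1 and (9) give

$$\omega\mu\ge\|a\|^2+\omega\|M_U\|^2\ge\|a\|^2+\omega\mu.$$

So $a=0$ and $\|M_U\|^2=\mu$. The converse follows as in Step 2, and the regret bound follows from (5). ∎

The response in Step 2 involves neither $x_0$ nor $\omega$. A single linear controller is therefore optimal for all initial states and all energies.

**Remark 1.** The S-lemma also shows, for $\omega>0$, that minimising (7) with an arbitrary $\Phi$ held fixed returns the worst-case regret of that $\Phi$. This fact is not part of Theorem 1, and we neither use nor reprove it. It matters when further constraints are imposed on $\Phi$, since these may exclude the choice made in Step 2.

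## IV. STRUCTURED DYNAMIC REGRET PROBLEMS

We keep the setting of Section II and replace the energy bound by a bound at each time step.

**Assumption 1.** Every $w_k$ belongs to $\mathcal W=\{w:w^\top Pw\le1\}$, where $P\succ0$.

Define $\mathrm{Regret}^*_{\mathrm{PWB}}$ by (2), with the supremum taken over the Cartesian power $\mathcal W^T$. The SDP proposed in [1] for this problem has variables $\Phi$ and $\bar\lambda_0,\dots,\bar\lambda_T\ge0$. It minimises $\sum_{k=0}^T\bar\lambda_k$ over system responses subject to the matrix inequality in (7), with $\gamma-\lambda\omega$ replaced by $\bar\lambda_T$ and $\lambda\mathbb I$ replaced by

$$\Lambda=\operatorname{blkdiag}(\bar\lambda_0P,\dots,\bar\lambda_{T-1}P).$$

Denote its value by $\bar\gamma^*$.

In [1], the lower bound below comes from applying the $2/\pi$ theorem of Nesterov and Ye [13], [14] to a linear system response. We use the Gaussian projection method of Rietz [15], see also [16]. This projection preserves causality, so it applies to nonlinear policies too.

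**Theorem 2** (cf. [1, Theorem 2]). *Under Assumption 1, let $\omega$ satisfy $\|\mathbf w\|^2\le\omega$ on $\mathcal W^T$. Then $\bar\gamma^*$ is attained, the controller of any optimal response has regret at most $\bar\gamma^*$ on $\mathcal W^T$, and*

$$\frac2\pi\bar\gamma^*\le\mathrm{Regret}^*_{\mathrm{PWB}}\le\bar\gamma^*\le\gamma^*.$$

*Proof.* As in (8), the matrix inequality says that

$$\|\alpha a+M_U\mathbf w\|^2\le\bar\lambda_T\alpha^2+\mathbf w^\top\Lambda\mathbf w\qquad\text{for all }\alpha,\mathbf w.$$

Setting $\alpha=1$ bounds the regret on $\mathcal W^T$ by the objective. Setting $\alpha=0$ shows that a feasible point stays feasible when we put $\Phi_u^0=L^0$ and $\bar\lambda_T=0$. Hence

$$\bar\gamma^*=\min\Big\{\sum_{k<T}\bar\lambda_k:\ \bar\lambda_k\ge0,\ U\in\mathcal S,\ M_U^\top M_U\preceq\Lambda\Big\}. \tag{10}$$

The condition on $\omega$, applied to constant sequences, gives $\frac\omega TP\succeq\mathbb I$. So $\bar\lambda_k=\mu\omega/T$ is feasible with the $U$ of Step 2, and $\bar\gamma^*\le\omega\mu=\gamma^*$. The minimum in (10) is attained because its sublevel sets are compact.

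For the lower bound we may assume $\bar\gamma^*>0$. We may also assume $P=\mathbb I$, by using $P^{1/2}w_k$ as the disturbance. Consider the symmetric matrices $Y$ such that $Y\succeq M_U^\top M_U-\Lambda$ for some $U\in\mathcal S$ and some $\bar\lambda_k\ge0$ with $\sum_{k<T}\bar\lambda_k<\bar\gamma^*$. They form a nonempty set, which is convex because $\|M_U\mathbf w\|^2$ is convex in $U$. By (10), it does not contain $0$. Separation gives a symmetric $X\ne0$ with $\operatorname{tr}(XY)\ge0$ on this set. Since any positive semi-definite matrix may be added to $Y$, we have $X\succeq0$.

Scale $X$ so that the largest trace of a diagonal block is one. Concentrate $\bar\lambda$ on such a block and let its value increase to $\bar\gamma^*$. This gives

$$\operatorname{tr}(M_UXM_U^\top)\ge\bar\gamma^*\qquad\text{for all }U\in\mathcal S. \tag{11}$$

Let $\mathbf g\sim\mathcal N(0,X)$ have scalar coordinates $g^j$ with variances $\sigma_j^2$. Let $\mathbf w$ have scalar coordinates $\sigma_j\operatorname{sign}(g^j)$. This random disturbance takes finitely many values, all in $\mathcal W^T$. Let $\Pi$ be the orthogonal projection in $L^2$ onto the linear span of the $g^j$, acting componentwise on vectors.

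If $f$ is a bounded measurable function of a subfamily of the $g^j$, then $\Pi f$ lies in the span of that subfamily. Indeed, a linear combination of the $g^j$ that is orthogonal to the subfamily is centred and independent of it, hence orthogonal to $f$. It follows that $\Pi$ annihilates constants. Together with $\mathbb E|g^j|=\sqrt{2/\pi}\,\sigma_j$, it also follows that, for any causal policy,

$$\Pi\mathbf w=\sqrt{2/\pi}\,\mathbf g,\qquad \Pi\mathbf u=\sqrt{2/\pi}\,U\mathbf g\quad\text{for some }U\in\mathcal S.$$

By (3) and (11),

$$\mathbb E\,\mathrm{Regret}\ge\mathbb E\|\Pi\Delta(L\boldsymbol\delta-\mathbf u)\|^2=\frac2\pi\,\mathbb E\|M_U\mathbf g\|^2\ge\frac2\pi\bar\gamma^*.$$

Some disturbance in $\mathcal W^T$ therefore causes at least this much regret. ∎

## V. NUMERICAL EXAMPLE

Take the scalar system $x_{k+1}=x_k+u_k+w_k$ with $T=2$ and unit weights. Identity (3) becomes

$$\mathrm{Regret}=\tfrac1{10}(5u_0+3x_0+3w_0+w_1)^2+\tfrac12(u_0+2u_1+x_0+w_0+w_1)^2+u_2^2.$$

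Thus $\|N_0\|^2=\frac9{10}+\frac1{10}=1$ and $\|N_1\|^2=\frac1{10}+\frac12=\frac35$. It follows that $\mu=1$ and $\gamma^*=\omega$ for every $x_0$.

The construction in Lemma 1 gives $d_1=-(3,1)/\sqrt{10}$, $d_2=(1,-3)/\sqrt{18}$ and $d_3=0$. Step 2 then gives the inputs

$$u_0=-\tfrac35x_0,\qquad u_1=-\tfrac15x_0-\tfrac23w_0,\qquad u_2=0.$$

Their regret is

$$\tfrac1{10}(3w_0+w_1)^2+\tfrac1{18}(w_0-3w_1)^2\le w_0^2+w_1^2,$$

with equality when $w_0=3w_1$. No policy has a smaller worst case: whatever $u_0$ is, one of the two disturbances $\pm\sqrt{\omega/10}\,(3,1)$ makes the first term of the regret at least $\omega$.

## VI. CONCLUSION

The exactness of the regret optimal SDP in [1] follows from one feasible point and the choice of a sign. The feasible point copies the non-causal response to the initial state and uses the multiplier $\lambda=\mu$. A row-by-row completion extends the comparison to all deterministic causal policies and gives the optimal regret $\omega\max_k\|N_k\|^2$. For pointwise ellipsoidal disturbances, the factor $2/\pi$ holds against the same class of policies. These arguments rely on the response to the initial state being free, and we make no optimality claim for systems with state or input constraints.
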